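# On the Stability of Group-Wise ℓ_p Regularization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group bridge regression penalizes the squared loss by the sum of the $p$th powers of the Euclidean norms of the groups, with $1<p\le 2$. Pham showed that this method is uniformly stable by estimating the curvature of the penalty along line segments and then applying a criterion of Wibisono, Rosasco and Poggio. We give a shorter, self-contained proof. After a suitable quadratic is subtracted, the penalty is a sum of convex nondecreasing functions of the group norms, and is therefore still convex. This yields Pham's midpoint inequality with the same constant. A standard comparison of two minimizers then yields his stability bound, with the constant halved.

*Keywords:* ℓ_p regularization, group bridge regression, uniform stability, strong convexity

## 1. Introduction

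A regularizer helps a learning method to generalize by limiting the influence of any single observation. This note concerns that effect for the problem

$$
\min_{\mathbf x\in\mathbb R^d}\ F_{\mathbf z}(\mathbf x)=\frac1n\sum_{i=1}^n V(\mathbf a_i^T\mathbf x,y_i)+\lambda P(\mathbf x). \tag{1}
$$

Here $\mathbf z=((\mathbf a_1,y_1),\dots,(\mathbf a_n,y_n))$ is the training sample, $V(s,y)=\frac12(s-y)^2$ and $\lambda>0$. The coordinates are partitioned into groups, $\mathbf x=[\mathbf x_1;\dots;\mathbf x_G]$, and

$$
P(\mathbf x)=\sum_{g=1}^G\|\mathbf x_g\|_2^p,\qquad 1<p\le2. \tag{2}
$$

Bousquet and Elisseeff [1] derived generalization bounds from uniform stability and verified this property for quadratic penalties. Wibisono *et al.* [2] reduced stability to a midpoint inequality for the penalty. They proved that inequality for groups of size one by a second-order mean value theorem. Pham [3, Theorem 2.2] extended their calculation to arbitrary groups, and his is the work closest to ours. More recently, Liu *et al.* [4] used the criterion of [2] to study the stability of the minimizer itself, and Vary *et al.* [5] treated approximate minimizers under uniformly convex penalties. The underlying convexity has also been studied for functions of a norm [6], for squared group norms [7], and for powers of the Euclidean norm [8].

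In this work, we prove Pham's theorem from the identity

$$
P(\mathbf x)-c\|\mathbf x\|_2^2=\sum_{g=1}^G\varphi(\|\mathbf x_g\|_2),\qquad \varphi(r)=r^p-cr^2. \tag{3}
$$

Since $\varphi'(0)=0$, the function $\varphi$ is nondecreasing on any interval $[0,\tau]$ on which it is convex. The triangle inequality then carries its convexity over to groups of any size. No function of a vector has to be differentiated, and no result of [2] or [3] is needed.

The tools are classical. The composition rule for convex functions is in [9, Section 3.2.4], and testing strong convexity by subtracting a quadratic is in [10]. The passage from strong convexity to stability goes back to [1], and we follow the version in [11, Chapter 13]. Our contribution is to use (3) in place of the curvature calculation of [3]. We have not seen the theorem proved this way, although so elementary an observation may be folklore in convex analysis.

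Section 2 states the theorem and compares the two proofs, and Section 3 concludes. The complete proof is in the Appendix.

## 2. Algorithmic Stability of Group Bridge Regression

### 2.1. Setting and result

Observations $(\mathbf a,y)$ belong to a bounded set $\mathcal Z\subset\mathbb R^d\times\mathbb R$. Let $\kappa,B>0$ satisfy

$$
\|\mathbf a\|_2^2\le\kappa,\qquad V(0,y)\le B\qquad\text{for all }(\mathbf a,y)\in\mathcal Z.
$$

The objective (1) is continuous and coercive, so it has a minimizer $\mathbf x_{\mathbf z}$. The proof applies to any choice of minimizer and also shows that there is only one.

As in [2, 3], $L$ denotes a Lipschitz constant of the loss in its first variable. We need this property only at the predictions that the method makes:

$$
|V(s,y)-V(s',y)|\le L|s-s'| \tag{4}
$$

whenever $(\mathbf a,y)\in\mathcal Z$, $s=\mathbf a^T\mathbf x_{\mathbf z}$ and $s'=\mathbf a^T\mathbf x_{\mathbf z'}$ for samples $\mathbf z,\mathbf z'\in\mathcal Z^n$. Explicit values of $L$ are given in Section 2.2.

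Let $\mathbf z^j$ be obtained from $\mathbf z$ by replacing the $j$th observation with any $(\mathbf a_j',y_j')\in\mathcal Z$. The method is *uniformly $\beta$-stable* if

$$
|V(\mathbf a^T\mathbf x_{\mathbf z},y)-V(\mathbf a^T\mathbf x_{\mathbf z^j},y)|\le\beta
$$

for all such $\mathbf z,\mathbf z^j$ and all $(\mathbf a,y)\in\mathcal Z$.

**Theorem 2.1.** *For every $p\in(1,2]$ and every partition into groups, the solutions of (1) satisfy*

$$
P(\mathbf x_{\mathbf z})+P(\mathbf x_{\mathbf z^j})-2P\!\left(\frac{\mathbf x_{\mathbf z}+\mathbf x_{\mathbf z^j}}2\right)\ \ge\ \frac{p(p-1)}4\left(\frac B\lambda\right)^{\frac{p-2}p}\|\mathbf x_{\mathbf z}-\mathbf x_{\mathbf z^j}\|_2^2. \tag{5}
$$

*Moreover, the method is uniformly $\beta$-stable with*

$$
\beta=\frac{2L^2\kappa}{n\lambda p(p-1)}\left(\frac\lambda B\right)^{\frac{p-2}p}. \tag{6}
$$

This contains Theorem 2.2 of [3], which asserts (5), and (6) with 4 in place of the leading 2.

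### 2.2. Discussion

- *Comparison of the proofs.* The proof in [3] differentiates $t\mapsto\|\mathbf x+t\mathbf h\|_2^p$ twice and applies the second-order mean value theorem. It then bounds an angle and a negative power of the norm at the intermediate point. For $p<2$, the second derivative does not exist where the segment meets the origin, so that case needs a further argument. Identity (3) replaces all of these steps and has no exceptional case. The bound on the minimizers and the passage to stability, which [3] quotes from [2], are proved here directly.

- *The constants.* The constant in (5) is the best one valid for all pairs in the set $\{P\le B/\lambda\}$. To see this, put $\tau=(B/\lambda)^{1/p}$, take the points $\tau\mathbf e$ and $(\tau-h)\mathbf e$ for a coordinate vector $\mathbf e$, and let $h\downarrow0$. The factor of two gained in (6) comes from comparing a minimizer with nearby points, as in [11], rather than with the midpoint.

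- *Conventions.* The stability theorem of [3] concerns the averaged loss, as in (1). For a summed loss, replace $\lambda$ by $\lambda/n$. The constant $\kappa$, written $\sup\|\mathbf x\|_2^2$ in [3], is the bound on the feature vectors.

- *The value of $L$.* We have $V(s,y)-V(s',y)=(s-s')\big(\frac{s+s'}2-y\big)$. Hence the value $L=y_{\max}-y_{\min}$ quoted in [3] satisfies (4) when the predictions stay within the range of the labels. The value $L=\sqrt\kappa\,\tau+\sqrt{2B}$ always satisfies (4), because $\|\mathbf x_{\mathbf z}\|_2\le P(\mathbf x_{\mathbf z})^{1/p}\le\tau$ by (A.1) below. The first value cannot be used unconditionally. For example, it is zero for $\mathcal Z=\{(0,1),(1,1)\}$. Yet the solution is $0$ when all inputs are $0$, and it moves into $(0,1)$ when one input becomes $1$, which changes the loss at $(1,1)$.

- *Other losses.* The proof uses only that $V$ is nonnegative, is convex in its first variable, and satisfies $V(0,y)\le B$ and (4). It therefore also covers the logistic and hinge losses.

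## 3. Conclusion

The stability of group bridge regression rests on one scalar fact: $r^p-cr^2$ is convex and nondecreasing on an interval containing all group norms of the solutions. This fact gives the curvature bound of [3] for all group sizes at once, and uniform stability of order $1/n$ follows by comparing two minimizers.

## Appendix A. Proof of Theorem 2.1

Put

$$
\tau=(B/\lambda)^{1/p},\qquad c=\tfrac12p(p-1)\tau^{p-2},
$$

and write $\mathbf u=\mathbf x_{\mathbf z}$, $\mathbf v=\mathbf x_{\mathbf z^j}$ and $D=\|\mathbf u-\mathbf v\|_2$. As the loss is nonnegative,

$$
\lambda P(\mathbf u)\le F_{\mathbf z}(\mathbf u)\le F_{\mathbf z}(\mathbf 0)\le B, \tag{A.1}
$$

and likewise $\lambda P(\mathbf v)\le B$. So $\mathbf u$ and $\mathbf v$ lie in the convex set $K=\{\mathbf x:\|\mathbf x_g\|_2\le\tau\text{ for all }g\}$.

*The midpoint inequality.* The function $\varphi(r)=r^p-cr^2$ is continuously differentiable on $[0,\tau]$, with

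$$
\varphi'(0)=0,\qquad \varphi''(r)=p(p-1)\,(r^{p-2}-\tau^{p-2})\ge0\quad(0<r\le\tau).
$$

It is therefore convex and nondecreasing on $[0,\tau]$. A convex nondecreasing function of a norm is convex, so

$$
P(\mathbf x)-c\|\mathbf x\|_2^2=\sum_g\varphi(\|\mathbf x_g\|_2)
$$

is convex on $K$. For $0<t<1$ and $\mathbf w=(1-t)\mathbf u+t\mathbf v$, this gives

$$
\begin{aligned}
(1-t)P(\mathbf u)+tP(\mathbf v)-P(\mathbf w)
&\ge c\big[(1-t)\|\mathbf u\|_2^2+t\|\mathbf v\|_2^2-\|\mathbf w\|_2^2\big]\\
&=c\,t(1-t)D^2.
\end{aligned}\tag{A.2}
$$

Taking $t=\frac12$ and multiplying by 2 proves (5).

*Stability.* By the minimality of $\mathbf u$, the convexity of the loss and (A.2),

$$
F_{\mathbf z}(\mathbf u)\le F_{\mathbf z}(\mathbf w)\le(1-t)F_{\mathbf z}(\mathbf u)+tF_{\mathbf z}(\mathbf v)-\lambda c\,t(1-t)D^2.
$$

Subtract $F_{\mathbf z}(\mathbf u)$, divide by $t$ and let $t\downarrow0$. This gives the first inequality below, and exchanging the two samples gives the second:

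$$
\lambda cD^2\le F_{\mathbf z}(\mathbf v)-F_{\mathbf z}(\mathbf u),\qquad
\lambda cD^2\le F_{\mathbf z^j}(\mathbf u)-F_{\mathbf z^j}(\mathbf v).
$$

When these are added, the penalties and the $n-1$ shared observations cancel, leaving

$$
2n\lambda cD^2\le\big[V(\mathbf a_j^T\mathbf v,y_j)-V(\mathbf a_j^T\mathbf u,y_j)\big]+\big[V(\mathbf a_j'^{\,T}\mathbf u,y_j')-V(\mathbf a_j'^{\,T}\mathbf v,y_j')\big].
$$

By (4) and the Cauchy–Schwarz inequality, the losses of $\mathbf u$ and $\mathbf v$ at any point of $\mathcal Z$ differ by at most $L\sqrt\kappa\,D$. Applying this to both brackets gives $D\le L\sqrt\kappa/(n\lambda c)$. Applying it at an arbitrary $(\mathbf a,y)\in\mathcal Z$ then gives

$$
|V(\mathbf a^T\mathbf u,y)-V(\mathbf a^T\mathbf v,y)|\le\frac{L^2\kappa}{n\lambda c}=\frac{2L^2\kappa}{n\lambda p(p-1)}\left(\frac\lambda B\right)^{\frac{p-2}p},
$$

which proves (6). ∎

## References

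[1] O. Bousquet, A. Elisseeff, Stability and generalization, Journal of Machine Learning Research 2 (2002) 499–526.

[2] A. Wibisono, L. Rosasco, T. Poggio, Sufficient conditions for uniform stability of regularization algorithms, Tech. rep., MIT (2009).

[3] D.-S. Pham, On group-wise ℓ_p regularization: Theory and efficient algorithms, Pattern Recognition 48 (2015).

[4] T. Liu, G. Lugosi, G. Neu, D. Tao, Algorithmic stability and hypothesis complexity, in: Proc. ICML, 2017. arXiv:1702.08712.

[5] S. Vary, D. Martínez-Rubio, P. Rebeschini, Black-box uniform stability for non-Euclidean empirical risk minimization, arXiv:2412.15956 (2024).

[6] C. Zălinescu, On uniformly convex functions, Journal of Mathematical Analysis and Applications 95 (1983) 344–374.

[7] S. M. Kakade, S. Shalev-Shwartz, A. Tewari, Regularization techniques for learning with matrices, Journal of Machine Learning Research 13 (2012) 1865–1890.

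[8] A. Gaudiello, O. Guibé, F. Murat, The best constants in the strong convexity of $|\xi|^p$ and in the strong monotonicity of $|\xi|^{p-2}\xi$, Journal of Convex Analysis 33 (2026) 875–902.

[9] S. Boyd, L. Vandenberghe, Convex Optimization, Cambridge University Press, 2004.

[10] J.-B. Hiriart-Urruty, C. Lemaréchal, Fundamentals of Convex Analysis, Springer, 2001.

[11] S. Shalev-Shwartz, S. Ben-David, Understanding Machine Learning: From Theory to Algorithms, Cambridge University Press, 2014.
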